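# Neural network based contraction of unknown nonlinear systems via a time-varying bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, De Persis, Jayawardhana and Sánchez Escalonilla Plaza gave LMI conditions under which a neural network (NN) controller makes the learned model of an unknown system contractive. For the unknown system they obtained convergence to a neighborhood of size $O(\epsilon)$, where $\epsilon$ bounds the approximation error. We show that the same controller, with a time-varying output bias, makes the unknown system itself contractive. We assume smooth activations, a contractive closed-loop model with controllable linearization, and a $C^1$ error with a known Lipschitz bound $L$. We also require $\epsilon$ to lie below a threshold that depends on the model, the target rate and $L$. The bound $L$ may be arbitrarily large, and the error need not be matched. One deterministic bias of amplitude $O(\epsilon)$ then serves all such systems. It achieves any prescribed rate below the certified rate of the model and retains an $O(\epsilon)$ neighborhood. For large $L$, this amplitude has optimal order, and no static state feedback succeeds if the system is underactuated. For large $L$ and analytic activations, a bias that vanishes with $\epsilon$ exists if and only if the model satisfies the strong accessibility rank condition at its equilibrium.

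## I. Introduction

Universal approximation [2] makes it natural to replace an unknown drift by an NN and to design a controller for the resulting neural ordinary differential equation (NODE). Samples and a Lipschitz bound can certify that the error is small in value. They cannot certify that its Jacobian is small, because the drift may oscillate between samples. Two questions follow. 1. If the controlled NODE is contractive and the error is small only in value, can the unknown system be made contractive? 2. For which models is this possible, and with how much additional input?

Contraction [3] means that trajectories approach each other exponentially, so the initial condition is forgotten. Yin et al. [1, Thms. 3.12, 3.14, 3.15] enforce it for single-layer and multilayer NODEs by linear matrix inequalities (LMIs), with rate $\gamma/2$. Their conclusion for the unknown system is an ultimate bound of order $\epsilon$ [1, Prop. 3.8]. Such bounds are standard for learned models [5], but they allow several equilibria or oscillations inside the neighborhood. Recent sharp LMIs for NN dynamics [4] concern a known network. The data-based design of [6] starts from a known dictionary of functions. The results of [7], [8] do transfer contraction from a model to the true system, provided that the Jacobian of the error fits within the contraction margin. In the present setting that argument requires $L<\gamma/2$ and yields the rate $\gamma/2-L$.

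A second line of work uses excitation. Classical dither narrows the sector of a nonlinearity by adding a fast signal to its argument [9], [10]. Common noise can synchronize the solutions of a stochastic system [11], [12]. In imitation learning, injected noise controls errors in the directions it excites [13]. In our problem the input cannot be added to the argument of the error. It must pass through the unknown dynamics, and the error Jacobian may cancel the couplings that carry it there.

In this paper we keep the LMIs and gains of [1] and let the output bias of the controller vary in time. For smooth activations, $C^1$ errors with Lipschitz bound $L$, and sufficiently small $\epsilon$, we prove the following.

- If the linearized model is controllable, a bias of size $O(\epsilon)$ makes the unknown system contractive at any prescribed rate below $\gamma/2$, however large $L$ is. The same deterministic signal works for all admissible errors (Theorem 3.5).
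- For an arbitrary model, with an additional periodic bias of any prescribed amplitude, only the part of the error Jacobian in the inaccessible directions reduces the rate (Theorem 3.5).
- For large $L$, the order $\epsilon$ is optimal, and accessibility is necessary for a vanishing bias when the activations are analytic (Theorem 3.7). Static feedback fails for underactuated systems (Proposition 3.8).

The proof borrows several ideas. Integration by parts in the noise, followed by induction over Lie brackets, comes from the probabilistic proof of Hörmander's theorem [14]. The resulting gradient estimate is of the asymptotic strong Feller type [15]. A periodic input that restores controllability appears in Coron's return method [16], and our selection of the deterministic signal resembles the block constructions of [17]. The new estimate holds for bounded inputs and uses brackets of the model only. It needs neither a rank condition nor second derivatives for the unknown system.

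Section II states the problem. Section III contains the design and its limits, Section IV gives examples, and Section V concludes.

## II. Preliminaries and problem formulation

*Notation.* With $P>0$ from Assumption 2.1, put $\langle x,y\rangle=x^\top Py$ and $|x|=\langle x,x\rangle^{1/2}$. Induced norms, distances and orthogonality in $\mathbb R^n$ refer to this inner product. Signals are piecewise continuous, and $\|d\|_\infty=\sup_t\max_i|d_i(t)|$. The Jacobian of $V$ is $DV$, and $[X,V]=DV\,X-DX\,V$.

Consider the system
$$\dot x=f(x)+gu,\qquad f(x)=Ax+Z_{nn}(x)+\varepsilon(x),\tag{1}$$
where $g\in\mathbb R^{n\times m}$ is known and $\varepsilon$ is unknown. Let $g_1,\dots,g_m$ be the columns of $g$, and put $G=1+\sum_i|g_i|$. The learned network is
$$w^0=x,\qquad w^{i+1}=\phi^{i+1}(W^{i+1}w^i+b^{i+1}),\qquad Z_{nn}(x)=W^{k+1}w^k+b^{k+1}.$$
Its activations are $C^\infty$ with bounded first derivative, as for tanh and the sigmoid. We use the controller
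$$u=Hx+W_u^{k+1}w^k+b_u^{k+1}+d(t),\tag{2}$$
which is that of [1] when $d=0$. The closed loop is
$$\dot x=F(x)+gd(t)+\varepsilon(x),\tag{3}$$
where $F(x)=Ax+Z_{nn}(x)+g(Hx+W_u^{k+1}w^k+b_u^{k+1})$. We call $\dot x=F(x)$ the *model*. The field $F$ is smooth and has a global Lipschitz constant $\Lambda_0$.

**Assumption 2.1.** The model has a nonempty compact forward invariant set $\mathcal C_0$. There are $P>0$ and $\gamma,R>0$ such that
$$\langle x-y,F(x)-F(y)\rangle\le-\tfrac\gamma2|x-y|^2\tag{4}$$
for all $x,y$ in $\mathcal C=\{x:\operatorname{dist}(x,\mathcal C_0)\le R\}$.

Inequality (4) is what the LMIs of [1] establish on the set where the sector bounds hold. Assumption 2.1 therefore follows from these LMIs whenever the model has a compact invariant set in the interior of that set. By Banach's theorem, the model has an equilibrium $\hat x\in\mathcal C_0$. The matrix $\hat A=DF(\hat x)$ satisfies $\langle v,\hat Av\rangle\le-\frac\gamma2|v|^2$.

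**Definition 2.2.** System (3) is *contractive in $\mathcal C$ with rate $\alpha>0$* if $\mathcal C$ is forward invariant and there is $c>0$ such that any two solutions starting in $\mathcal C$ at any time $t_0\ge0$ satisfy
$$|x(t)-y(t)|\le ce^{-\alpha(t-t_0)}|x(t_0)-y(t_0)|,\qquad t\ge t_0.\tag{5}$$

This is [1, Def. 3.1], required uniformly in the initial time.

Define the families of vector fields
$$\mathcal V_0=\{g_1,\dots,g_m\},\qquad \mathcal V_{j+1}=\mathcal V_j\cup\{[X,V]:V\in\mathcal V_j,\ X\in\{F,g_1,\dots,g_m\}\}.$$
Let $\mathcal R$ be the span of their values at $\hat x$. The equality $\mathcal R=\mathbb R^n$ is the strong accessibility rank condition [18]. Since $[F,V](\hat x)=-\hat AV(\hat x)$, the space $\mathcal R$ is $\hat A$-invariant. Brackets with $F$ alone span the controllable subspace
$$\mathcal R_0=\operatorname{range}[g,\hat Ag,\dots,\hat A^{n-1}g]\subseteq\mathcal R .$$

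Let $\mathcal E(\epsilon,L)$ be the class of $C^1$ maps $\varepsilon$, defined near $\mathcal C$, such that
$$|\varepsilon(x)|\le\epsilon,\qquad|\varepsilon(x)-\varepsilon(y)|\le L|x-y|,\qquad x,y\in\mathcal C.$$
Let $\mathcal E_\lambda(\epsilon,L)$ be the subclass with $\langle v,D\varepsilon(x)v\rangle\le\lambda|v|^2$ for all $x\in\mathcal C$ and $v\perp\mathcal R$. If $\mathcal R=\mathbb R^n$, this condition is void and $\mathcal E_0(\epsilon,L)=\mathcal E(\epsilon,L)$.

The next lemma is the usual robustness estimate; compare [1, Prop. 3.7].

**Lemma 2.3.** Let $\varepsilon\in\mathcal E(\epsilon,L)$ and $\rho:=G\|d\|_\infty+\epsilon<\gamma R/2$. Then $\mathcal C$ is forward invariant for (3), and solutions in $\mathcal C$ satisfy
$$|x(t)-\hat x|\le e^{-\gamma(t-t_0)/2}|x(t_0)-\hat x|+\tfrac{2\rho}\gamma\big(1-e^{-\gamma(t-t_0)/2}\big).\tag{6}$$
The distance between two such solutions grows at most by the factor $e^{L(t-t_0)}$.

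*Proof.* Let $y$ be a solution of the model in $\mathcal C_0$. When $0<|x-y|\le R$, inequality (4) gives $\frac{d}{dt}|x-y|\le-\frac\gamma2|x-y|+\rho$. This is negative at $|x-y|=R$, which proves invariance. The same inequality with $y=\hat x$ holds throughout $\mathcal C$ and gives (6). The last claim follows from (4) and Gronwall's inequality. $\square$

Our aim is to choose a small $d$, independent of $\varepsilon$, that makes (3) contractive.

## III. Main result

Assumption 2.1 is in force throughout this section. We first analyze a random bias. We then obtain the main result, Theorem 3.5, by selecting one realization that works for every error.

### A. Contraction of the unknown system under a random bias

Fix $L\ge1$, $\lambda\ge0$, $a\in(0,1]$ and $0<\alpha<\gamma/2-\lambda$. Choose equally spaced rates
$$\alpha<\alpha_1<\alpha_2<\alpha_3<\gamma/2-\lambda .$$
Put $\Lambda=\lceil\Lambda_0+L\rceil$ and $T=1/\Lambda$. Take $\nu\ge1$ such that the values of $\mathcal V_\nu$ at $\hat x$ span $\mathcal R$.

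Two parameters will be fixed in Lemma 3.3: first a radius $r\in(0,R]$, and then a number $\delta\le\gamma r/(16G)$ such that $1/\delta$ is a positive multiple of $(m+1)\Lambda$. Set
$$\sigma_j=\delta^{3^{\nu-j}}\ \ (0\le j\le\nu),\qquad h=\sigma_0,\qquad\kappa=h^{-2},\qquad\epsilon_0=h^3,\qquad a_1=\frac1\nu\min\Big\{a,\frac{\gamma r}{8G}\Big\}.$$
Let $\operatorname{sq}(t)$ have period $m+1$ and equal $e_i$ on $[i,i+1)$, where $e_0=0$ and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. For $0<\epsilon\le\epsilon_0$, the bias is
$$d(t)=\bar d(t)+\kappa\epsilon\,\zeta_{\lfloor t/h\rfloor},\qquad \bar d(t)=a_1\sum_{j=1}^\nu\operatorname{sq}(t/\sigma_j),\qquad\zeta_i\in[-1,1]^m.\tag{7}$$
If $\mathcal R=\mathcal R_0$, we instead take $\bar d=0$ and $\nu=n$, and form $\mathcal V_j$ using brackets with $F$ only. In both cases $\bar d$ is $T$-periodic. Multiples of $h$, which include $T$ and all $\sigma_j$, are called *grid times*.

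These choices give $\kappa\epsilon\le h$ and $\rho\le\gamma r/4$. By Lemma 2.3, the ball $\mathcal B=\{|x-\hat x|\le r\}$ is forward invariant. Every solution in $\mathcal C$ enters $\mathcal B$ within a time $T_0$ that is independent of $\epsilon$, $\varepsilon$ and $\zeta$. We take $T_0$ to be a multiple of $T$.

In this subsection $\varepsilon\in\mathcal E_\lambda(\epsilon,L)$, and the $\zeta_i$ are independent and uniformly distributed. For a fixed model and fixed $\lambda,\alpha$, the symbol $K_0$ denotes constants bounded by a polynomial in $L$, independently of $r$ and $a$. The symbol $K$, and the constants in $O(\cdot)$, are bounded by a polynomial in $L$ and $1/a_1$. None of them depends on $\delta,\epsilon,\varepsilon,\zeta$, the state or the time. Their values may change from line to line.

Let $X_{s,t}$ be the flow of (3) and $J_{s,t}=DX_{s,t}$. For $x\in\mathcal B$ write $x_t=X_{s,t}(x)$. For $s\le t\le s+T$ and $V\in\mathcal V_\nu$, Gronwall's inequality gives $|J_{s,t}^{\pm1}|\le e$ and
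$$J_{s,t}^{\pm1}=I+O(t-s),\qquad x_t=x+O(t-s),\qquad J_{s,t}V(x)=V(x_t)+O(t-s).\tag{8}$$
For a grid time $s$ define
$$M_{s,t}(x)=\mathbb E\big[D\varepsilon(x_t)J_{s,t}(x)\big].$$
Then $|M_{s,t}|\le eL$. For a grid time $s'\in[s,t]$, independence and the chain rule give
$$M_{s,t}(x)=\mathbb E\big[M_{s',t}(x_{s'})J_{s,s'}(x)\big].\tag{9}$$

Call a field $V$ *$\mu$-negligible* if $|M_{s,t}(x)V(x)|\le\mu$ for all $x\in\mathcal B$, all grid times $s$, and all $t\in[s+\mu,s+T]$. Increasing $\mu$ weakens this property. The first lemma shows that the error Jacobian averages out along negligible fields.

**Lemma 3.1.** Let $V\in\mathcal V_\nu$ be $\mu$-negligible, with $h\le\mu\le T/2$. For every grid time $s$, every $x\in\mathcal B$ and every $\sigma\in[0,T]$,
$$\mathbb E\Big|\int_s^{s+\sigma}D\varepsilon(x_t)V(x_t)\,dt\Big|^2\le K\sigma\mu .$$

*Proof.* Let $Y_t$ be the integrand, so $|Y_t|\le K$. Suppose that $t'\ge t+2\mu$, and let $s'$ be the last grid time not exceeding $t'-\mu$. Then $s'\ge t$ and $\mu\le t'-s'\le2\mu$. Condition on the $\zeta_i$ used before time $s'$. This determines $Y_t$, and by (8) the conditional mean of $Y_{t'}$ is
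$$M_{s',t'}(x_{s'})V(x_{s'})+O(\mu)=O(\mu).$$
Hence $|\mathbb E\langle Y_t,Y_{t'}\rangle|\le K\mu$. In the double integral, the pairs with $|t-t'|\ge2\mu$ contribute at most $K\sigma^2\mu$. The other pairs contribute at most $K\sigma\mu$. Since $\sigma\le1$, the claim follows. $\square$

The next lemma is the central step. Once the error has averaged out along $V$, perturbations along $V$ propagate as in the model. This makes the next bracket negligible.

**Lemma 3.2.** If $\delta\le1/K$, then every $V\in\mathcal V_j$ is $K\sigma_j$-negligible, for $0\le j\le\nu$.

*Proof.* *The case $j=0$.* Let $t\in[s+h,s+T]$, and let $z$ be the $i$th component of $\zeta_{s/h}$. Variation of constants and (8) give
$$\frac{\partial}{\partial z}\varepsilon(x_t)=\kappa\epsilon\,D\varepsilon(x_t)\int_s^{s+h}J_{s,t}J_{s,t'}^{-1}g_i\,dt'=\kappa\epsilon h\big(D\varepsilon(x_t)J_{s,t}g_i+O(h)\big).$$
The mean of the left side over $z\in[-1,1]$ is half the difference of two values of $\varepsilon$. Its norm is therefore at most $\epsilon$. Taking expectations yields
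$$|M_{s,t}(x)g_i|\le\frac1{\kappa h}+Kh\le Kh .$$

*One bracket.* Let $j\ge1$ and $\sigma=\sigma_j$. Suppose that $V\in\mathcal V_{j-1}$ is $\mu$-negligible with $\mu=K\sigma^3$ and $K\ge1$. For small $\delta$ we have $h\le\mu\le T/2$. Given a grid time $s$, let $v$ be the mean of $\bar d$ on $[s,s+\sigma]$, and put
$$U_v=[F+gv,V]=[F,V]+\sum_iv_i[g_i,V].$$
Write $J=J_{s,s+\sigma}(x)$ and $\bar Y=\int_s^{s+\sigma}D\varepsilon(x_{t'})V(x_{t'})\,dt'$. Since $\epsilon\le\kappa\epsilon\le\sigma$, equation (3) and its variational equation give
$$V(x_{s+\sigma})=V(x)+\sigma DV(x)\big(F(x)+gv\big)+O(\sigma^2),$$
$$JV(x)=V(x)+\sigma DF(x)V(x)+\bar Y+O(\sigma^2).$$
Subtracting and using $J=I+O(\sigma)$, we obtain
$$\sigma JU_v(x)=V(x_{s+\sigma})-JV(x)+\bar Y+O(\sigma^2).$$
Let $t\in[s+\sigma+\mu,s+T]$. Multiply by $M_{s+\sigma,t}(x_{s+\sigma})$ and take expectations. By (9), the induction hypothesis and Lemma 3.1,
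$$|M_{s,t}(x)U_v(x)|\le\sigma^{-1}\big(2\mu+K\sqrt{\sigma\mu}+K\sigma^2\big)\le K\sigma.\tag{10}$$
When $\bar d=0$, we have $U_v=[F,V]$ and the induction step is complete.

*Separating the brackets.* Otherwise, take any grid time $s$ and any
$$t\in[s+2(m+1)\sigma+\mu,\ s+T].$$
The interval $[s,s+2(m+1)\sigma]$ contains a full period of $\operatorname{sq}(\cdot/\sigma)$ that starts at a multiple of $(m+1)\sigma$. Split this period into intervals $[s_i,s_i+\sigma)$, $i=0,\dots,m$.

Each ratio of consecutive scales is a multiple of $m+1$. The slower waves in (7) are therefore constant on this period, and each faster wave has the same mean on all $m+1$ intervals. Thus the mean of $\bar d$ on the $i$th interval is $v+a_1e_i$, for one vector $v\in[0,1]^m$. By (8), (9), and (10) applied at $s_i$,
$$M_{s,t}(x)U_{v+a_1e_i}(x)=\mathbb E\big[M_{s_i,t}(x_{s_i})U_{v+a_1e_i}(x_{s_i})\big]+O(\sigma)=O(\sigma).$$
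Finally,
$$[g_i,V]=\frac{U_{v+a_1e_i}-U_v}{a_1},\qquad [F,V]=U_v-\sum_iv_i[g_i,V].$$
All these fields, and $V$ itself, are therefore $K\sigma$-negligible. $\square$

We now pass from averaging to contraction. Put $p=n+1$.

**Lemma 3.3.** There is a norm with $|v|/K_0\le|v|_*\le|v|$, and there are $r,\delta$ with $1/r$ and $1/\delta$ bounded by a polynomial in $L/a$, such that
$$\mathbb E|J_{s,s+T}(x)|_*^p\le e^{-p\alpha_2T}\tag{11}$$
for all grid times $s$ and all $x\in\mathcal B$. These choices do not depend on $\epsilon\in(0,\epsilon_0]$ or on $\varepsilon\in\mathcal E_\lambda(\epsilon,L)$.

*Proof.* Let $Q$ be the orthogonal projection onto $\mathcal R$, and let $\Pi=I-Q$. Define
$$|v|_*^2=\beta^2|Qv|^2+|\Pi v|^2,\qquad\beta=\min\{1,(\gamma/2-\lambda-\alpha_3)/\Lambda\}.$$
Put $\bar B_t=\hat A+D\varepsilon(x_t)\Pi$. Since $\Pi\hat AQ=0$,
$$\langle v,\bar B_tv\rangle_*\le-\tfrac\gamma2\beta^2|Qv|^2+\beta^2\Lambda|Qv||\Pi v|-(\tfrac\gamma2-\lambda)|\Pi v|^2\le-\alpha_3|v|_*^2.$$
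Let $\Phi_t$ be the transition matrix of $\bar B$ from time $t$ to time $s+T$. Then $|\Phi_t|_*\le e^{-\alpha_3(s+T-t)}$.

Write $Q=\sum_iV_i(\hat x)c_i^\top$ with $V_i\in\mathcal V_\nu$ and fixed vectors $c_i$. Set
$$S_t=\sum_i\int_s^tD\varepsilon(x_{t'})V_i(x_{t'})c_i^\top\,dt'.$$
On $[s,s+T]$ we have $|S_t|\le K_0$, and Lemmas 3.1 and 3.2 give $\mathbb E|S_t|^2\le K\delta$. Hence $(\mathbb E|S_t|^p)^{1/p}\le K\delta^{1/p}$.

The matrix $J_t=J_{s,t}(x)$ solves $\dot J_t=B_tJ_t$ with $B_t=DF(x_t)+D\varepsilon(x_t)$. Since $x_t\in\mathcal B$, we have $|B_t-\bar B_t-\dot S_t|\le K_0r$. Differentiating $\Phi_t(I-S_t)J_t$ and integrating gives
$$(I-S_{s+T})J_{s+T}=\Phi_s+\int_s^{s+T}\Phi_t\big(B_t-\bar B_t-\dot S_t+\bar B_tS_t-S_tB_t\big)J_t\,dt .$$
By Minkowski's inequality,
$$\big(\mathbb E|J_{s+T}|_*^p\big)^{1/p}\le e^{-\alpha_3T}+K_0r+K\delta^{1/p}.$$
The gap $e^{-\alpha_2T}-e^{-\alpha_3T}$ is at least $(\alpha_3-\alpha_2)e^{-\alpha_3}/\Lambda$. Choose $r$ so that $K_0r$ is at most half of it. This fixes $a_1$ and $K$. Then choose an admissible $\delta$ so that $K\delta^{1/p}$ is at most the other half. Both choices can be made with polynomially bounded reciprocals. $\square$

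From now on $r$ and $\delta$ are fixed. Successive conditioning in (11) gives, for $x\in\mathcal B$,
$$\mathbb E\prod_{i<N}\big|J_{iT,(i+1)T}(X_{0,iT}(x))\big|_*^p\le e^{-p\alpha_2NT},\qquad\mathbb E|J_{0,NT}(x)|^p\le K_0e^{-p\alpha_2NT}.\tag{12}$$

These estimates concern one initial state at a time. To treat all states together, let $\omega_i\in\Omega=[-1,1]^{mT/h}$ collect the variables $\zeta$ used on $[iT,(i+1)T)$, and define
$$\Gamma_N(\varepsilon;\omega_0,\dots,\omega_{N-1})=\max_{x\in\mathcal B}|J_{0,NT}(x)|.$$

**Lemma 3.4.** There is $q\in(0,1]$ such that each $\varepsilon\in\mathcal E_\lambda(\epsilon,L)$ satisfies $\mathbb E\Gamma_N^q<e^{-q\alpha_1NT}$ for all sufficiently large $N$. The number $q$ does not depend on $\varepsilon$.

*Proof.* Since $p>n$, Morrey's inequality [20, Sec. 5.6] gives a constant $C$ such that
$$(\operatorname{diam}\Psi(\mathcal B))^p\le C\int_{\mathcal B}|D\Psi|^p$$
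for every $C^1$ map $\Psi$. By (12), the diameters $\Delta_i=\operatorname{diam}X_{0,iT}(\mathcal B)$ satisfy $\mathbb E\Delta_i^p\le C'e^{-p\alpha_2iT}$.

The quantity $|J_{iT,(i+1)T}(x)|_*$ is a continuous function of $(x,\omega_i)\in\mathcal B\times\Omega$, and it is the same function for every $i$. Its values lie in $[1/K_1,K_1]$, where $K_1=e/\beta$. By uniform continuity there is $\eta>0$, depending on $\varepsilon$, such that moving $x$ by at most $\eta$ changes it by a factor at most $e^{(\alpha_2-\alpha_1)T/2}$.

Let $\tau$ be the number of indices $i\ge0$ with $\Delta_i>\eta$. Markov's inequality gives
$$\mathbb P(\tau>j)\le\sum_{i\ge j}\mathbb P(\Delta_i>\eta)\le C''\eta^{-p}e^{-p\alpha_2jT}.$$
Choose $q\in(0,1]$ with $K_1^{4q}<e^{p\alpha_2T}$. This choice does not depend on $\varepsilon$, and it ensures that $\mathbb EK_1^{4q\tau}<\infty$.

Put $\xi_i=|J_{iT,(i+1)T}(X_{0,iT}(\hat x))|_*$. Comparing each trajectory with the one from $\hat x$ gives
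$$\Gamma_N\le\beta^{-1}K_1^{2\tau}e^{(\alpha_2-\alpha_1)NT/2}\prod_{i<N}\xi_i .$$
Since $2q\le p$, the Cauchy–Schwarz inequality and (12) yield
$$\mathbb E\Gamma_N^q\le C_\varepsilon e^{-q(\alpha_1+\alpha_2)NT/2}.$$
The claim follows because $\alpha_2>\alpha_1$. $\square$

### B. Neural network based controller design

**Theorem 3.5.** Let Assumption 2.1 hold. Fix $L\ge1$, $\lambda\ge0$, $a\in(0,1]$ and $0<\alpha<\gamma/2-\lambda$. There are $h,\kappa,\epsilon_0>0$ and a periodic signal $\bar d$ with $\|\bar d\|_\infty\le a$ such that, for every $\epsilon\in(0,\epsilon_0]$, the controller (2) with
$$d(t)=\bar d(t)+\kappa\epsilon\,\zeta_{\lfloor t/h\rfloor},\qquad\zeta_i\in[-1,1]^m,$$
has the following properties.

1. There is one deterministic sequence $(\zeta_i)$ for which the unknown system (3) is contractive in $\mathcal C$ with rate $\alpha$, for every $\varepsilon\in\mathcal E_\lambda(\epsilon,L)$. The constant $c$ in (5) may depend on $\varepsilon$.

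2. Let the $\zeta_i$ be independent and uniform. With probability one, for every $\varepsilon\in\mathcal E_\lambda(\epsilon,L)$ there is $c$ such that (5) holds with $t_0=0$. Moreover, there is $c_0$, independent of $\epsilon$ and $\varepsilon$, such that for fixed initial states in $\mathcal C$,
$$\mathbb E|x(t)-y(t)|^2\le c_0e^{-2\alpha t}|x(0)-y(0)|^2 .$$

3. For every sequence $(\zeta_i)$ and every $\varepsilon\in\mathcal E(\epsilon,L)$, the set $\mathcal C$ is forward invariant, and solutions in it satisfy
$$\limsup_{t\to\infty}|x(t)-\hat x|\le\tfrac2\gamma(G\|d\|_\infty+\epsilon).$$

For a fixed model and fixed $\lambda,\alpha$, the numbers $1/h$, $\kappa$ and $1/\epsilon_0$ are bounded by a polynomial in $L/a$. If $\mathcal R=\mathcal R_0$, one can take $\bar d=0$.

In particular, if $(\hat A,g)$ is controllable, the conclusions hold for the whole class $\mathcal E(\epsilon,L)$ and any prescribed $\alpha\in(0,\gamma/2)$. In that case $\|d\|_\infty\le\kappa\epsilon$, and the ultimate bound is of order $\epsilon$.

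*Proof.* Use (7) with the parameters of Lemma 3.3. This gives the polynomial bounds, and part 3 follows from Lemma 2.3.

*A countable cover.* Give the restrictions to $\mathcal B$ of the maps in $\mathcal E_\lambda(\epsilon,L)$ the $C^1(\mathcal B)$ distance. This is a separable metric space. For fixed $N$, Gronwall's inequality shows that $\Gamma_N$ is continuous in $\varepsilon$, uniformly on $\Omega^N$. By Lemma 3.4, each $\varepsilon$ has an open neighborhood $\mathcal U$ and a length $N$ such that
$$\mathbb E\Big[\sup_{\varepsilon'\in\mathcal U}\Gamma_N(\varepsilon';\cdot)^q\Big]\le e^{-q\alpha_1NT}.\tag{13}$$
The supremum is lower semicontinuous, hence measurable. It is submultiplicative under concatenation of words, because $\mathcal B$ is invariant and $\bar d$ is $T$-periodic. By independence, (13) therefore holds for every multiple of $N$.

Choose a countable subcover $\mathcal U_1,\mathcal U_2,\dots$, with associated lengths $n_1,n_2,\dots$. Define the closed sets
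$$\mathcal G_j(N)=\{\omega\in\Omega^N:\ \Gamma_N(\varepsilon;\omega)\le e^{-\alpha NT}\text{ for all }\varepsilon\in\mathcal U_j\}.$$
For multiples $N$ of $n_j$, Markov's inequality gives
$$\mathbb P\big(\Omega^N\setminus\mathcal G_j(N)\big)\le\vartheta^N,\qquad\vartheta=e^{-q(\alpha_1-\alpha)T}<1.\tag{14}$$
The number $\vartheta$ is the same for all $j$.

*Part 1.* We construct lengths $N_j$ and closed sets $\mathcal W_j\subseteq\Omega^{N_j}$ with $\mathbb P(\mathcal W_j)>\vartheta^{N_j}$. Start with $N_0=1$ and $\mathcal W_0=\Omega$. Given $\mathcal W_{j-1}$, write its probability as $\varrho^{N_{j-1}}$, so that $\varrho>\vartheta$. Choose a common multiple $N_j$ of $N_{j-1}$ and $n_j$ with $\varrho^{N_j}>2\vartheta^{N_j}$, and put
$$\mathcal W_j=\mathcal W_{j-1}^{\,N_j/N_{j-1}}\cap\mathcal G_j(N_j).$$
By (14), $\mathbb P(\mathcal W_j)\ge\varrho^{N_j}-\vartheta^{N_j}>\vartheta^{N_j}$.

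The sets $\mathcal W_j^{\mathbb N}$ of infinite concatenations are nonempty, compact and nested in $\Omega^{\mathbb N}$. Choose the sequence $(\zeta_i)$ from their intersection.

Let $\varepsilon\in\mathcal U_j$. Since $\mathcal B$ is convex, the flow over every interval $[iN_jT,(i+1)N_jT]$ contracts distances in $\mathcal B$ by the factor $e^{-\alpha N_jT}$. For any $t\ge t_0$, remove from $[t_0,t]$ the entry time into $\mathcal B$ and the two incomplete intervals at the ends. The removed time is at most $T_0+2N_jT$, and during it distances grow at most at rate $L$. Hence (5) holds with
$$c=e^{(L+\alpha)(T_0+2N_jT)}.$$

*Part 2.* Apply (14) and the Borel–Cantelli lemma to the words used on $[T_0,T_0+NT)$. Almost surely, for every $j$, these words belong to $\mathcal G_j(N)$ for all sufficiently large multiples $N$ of $n_j$. The growth bound of Lemma 2.3 covers the remaining times and gives (5) with $t_0=0$.

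For the mean-square estimate, condition on the bias before $T_0$. The segment joining $x(T_0)$ and $y(T_0)$ lies in $\mathcal B$. Integrate the flow Jacobian along this segment, and apply Minkowski's inequality and (12), shifted by $T_0$. The initial interval and the last incomplete window contribute a factor at most $e^{(L+\alpha)(T_0+T)}$ to the distance. $\square$

**Remark 3.6.** The loss $\lambda$ cannot be reduced in general. Take $F(x)=-\frac\gamma2x$ in $\mathbb R^2$, $P=I$, $g=(0,1)^\top$ and $\varepsilon(x)=(\epsilon\tanh(\lambda x_1/\epsilon),0)^\top$. Near zero, the first coordinate has linear decay rate $\gamma/2-\lambda$, whatever the input.

Part 1 is an existence statement. Part 2 gives a direct implementation, which is the same for single-layer and multilayer networks.

**Algorithm 1: Controller design with a time-varying bias**

1. Learn $A$ and $Z_{nn}$. Compute $H$, $W_u^{k+1}$, $P$ and $\gamma$ as in [1], and choose $\mathcal C$.
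2. Compute $\hat x$, $\mathcal R_0$ and $\mathcal R$. Obtain the error bounds $\epsilon$, $L$ and, if $\mathcal R\ne\mathbb R^n$, also $\lambda$.
3. Choose $\alpha$ and $a$, and then $r$ and $\delta$ as in Lemma 3.3. Check that $\epsilon\le\epsilon_0$.
4. Apply (2) and (7), drawing a new uniform $\zeta_i$ every $h$ time units.

### C. Necessity of the conditions

Let $a^*(\epsilon)$ be the infimum of $\|d\|_\infty$ over all signals that make (3) contractive in $\mathcal C$ for every $\varepsilon\in\mathcal E(\epsilon,L)$. Here the rate may depend on $\varepsilon$, and $\inf\emptyset=\infty$.

Fix a smooth cutoff $\chi:\mathbb R^n\to[0,1]$ with $\chi(v)=1$ for $|v|\le1$, $\chi(v)=0$ for $|v|\ge2$, and $|D\chi|\le2$.

**Theorem 3.7.** Let Assumption 2.1 hold, and let $L\ge\max\{1,33\Lambda_0\}$. There are $c_1,c_2,\theta>0$ such that the following hold for all sufficiently small $\epsilon>0$.

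1. If $\mathcal R_0=\mathbb R^n$, then $c_1\epsilon\le a^*(\epsilon)\le c_2\epsilon$.
2. If $\mathcal R_0\ne\mathcal R=\mathbb R^n$, then $c_1\sqrt\epsilon\le a^*(\epsilon)\le c_2\epsilon^\theta$.
3. If $\mathcal R\ne\mathbb R^n$ and the activations are real analytic, then $a^*(\epsilon)\ge c_1$.

Thus, for analytic activations, $a^*(\epsilon)\to0$ if and only if $\mathcal R=\mathbb R^n$. Also, $a^*(\epsilon)=O(\epsilon)$ if and only if $(\hat A,g)$ is controllable.

*Proof.* *Upper bounds.* Theorem 3.5 gives the bound in case 1. In case 2 it gives $\kappa,1/\epsilon_0\le Ca^{-N}$ for some $C,N$ and all $a\in(0,1]$. Choose $a=(C\epsilon)^{1/(N+1)}$. Then $\epsilon\le\epsilon_0$ and $\|d\|_\infty\le2a$.

*Lower bounds in cases 1 and 2.* Let $\Pi_0=I$ in case 1, and let $\Pi_0$ be the orthogonal projection onto $\mathcal R_0^\perp$ in case 2. In both cases $\Pi_0\hat A=\Pi_0\hat A\Pi_0$. Take a unit vector $v$ in the range of $\Pi_0$. Put $\eta=\epsilon/(2\Lambda_0)$, $z=\Pi_0(x-\hat x)$ and $z_\pm=\pm2\eta v$, and define
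$$\varepsilon(x)=-\sum_\pm\chi\big((z-z_\pm)/\eta\big)\,\Pi_0\hat Az_\pm .$$
At most one term is nonzero at each point, so $|\varepsilon|\le\epsilon$ and $|D\varepsilon|\le4\Lambda_0$.

For small $\epsilon$ and $d$, the solutions starting at $\hat x+z_\pm$ satisfy $|x-\hat x|=O(\epsilon+\|d\|_\infty)$ by (6). When $|z-z_\pm|=\eta$, Taylor's formula gives
$$\frac d{dt}|z-z_\pm|\le-\frac{\gamma\eta}2+|\Pi_0gd|+O(\epsilon^2+\|d\|_\infty^2).$$
For small $c_1$ and $\epsilon$, this is negative in case 1 when $\|d\|_\infty\le c_1\epsilon$. In case 2 we have $\Pi_0g=0$, so it is negative when $\|d\|_\infty\le c_1\sqrt\epsilon$. The two solutions then stay at least $2\eta$ apart.

*Case 3.* Nagano's theorem [19] states that, for a Lie algebra of real analytic vector fields, every point lies on an immersed analytic submanifold whose tangent spaces are the spaces of values of the algebra. The algebra generated by $F,g_1,\dots,g_m$ is spanned by $F$ and the families $\mathcal V_j$. Since $F(\hat x)=0$, its space of values at $\hat x$ is $\mathcal R$.

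A piece of the submanifold through $\hat x$ is therefore a graph
$$\mathcal M=\{\hat x+y+\varphi(y):y\in\mathcal R,\ |y|<2r_0\}.$$
Here $0<r_0\le R$, the map $\varphi$ takes values in $\mathcal R^\perp$, $\varphi(0)=0$, and $|D\varphi|\le1$. With $Q,\Pi$ as in Lemma 3.3, put
$$\psi(x)=\Pi(x-\hat x)-\varphi(Q(x-\hat x)).$$
Then $|D\psi|\le2$. The point $x-\psi(x)$ lies on $\mathcal M$, and $D\psi$ has the same value there as at $x$. Tangency of $F$ and the $g_i$ to $\mathcal M$ gives
$$D\psi(x)g=0,\qquad|D\psi(x)F(x)|\le2\Lambda_0|\psi(x)|.$$

For $\eta=\epsilon/(6\Lambda_0)\le r_0/8$, define
$$\varepsilon(x)=3\Lambda_0\,\chi\big(2(x-\hat x)/r_0\big)\,\chi\big(\psi(x)/\eta\big)\,\psi(x),$$
extended by zero. Then $|\varepsilon|\le\epsilon$ and $|D\varepsilon|\le3\Lambda_0(8\eta/r_0+10)\le33\Lambda_0$. Also $D\psi\,\varepsilon=\varepsilon$. Where $|x-\hat x|\le r_0/2$ and $|\psi|\le\eta$, it follows that
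$$\Lambda_0|\psi|^2\le\frac12\frac d{dt}|\psi|^2\le5\Lambda_0|\psi|^2$$
for every input.

Take a unit vector $v\perp\mathcal R$. If $\|d\|_\infty\le c_1$ with $c_1$ and $\epsilon$ small, (6) keeps the solutions from $\hat x$ and $\hat x+\eta v/2$ within $r_0/2$ of $\hat x$. The first has $\psi=0$ for all time, and the second has $|\psi|\ge\eta/2$. They do not approach each other. $\square$

Finally, no static state feedback can replace the time-varying bias.

**Proposition 3.8.** Let $\operatorname{rank}g<n$, $L\ge10\Lambda_0$ and $\epsilon>0$. No locally Lipschitz feedback $d=d(x)$ makes (3) contractive in $\mathcal C$ for all $\varepsilon\in\mathcal E(\epsilon,L)$. Moreover, for some error in this class, no input achieves $\limsup_{t\to\infty}|x(t)-\hat x|<\epsilon/\Lambda_0$.

*Proof.* Take a unit vector $v\perp\operatorname{range}g$, and suppose that such a feedback exists. The closed loop with $\varepsilon=0$ is contractive on the compact set $\mathcal C$, so it has an equilibrium $\bar x\in\mathcal C$. In particular, $\langle v,F(\bar x)\rangle=0$. With $\eta=\epsilon/(4\Lambda_0)$, put
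$$\varepsilon(x)=\chi\big((x-\bar x)/\eta\big)\,\big\langle v,\Lambda_0(x-\bar x)-F(x)+F(\bar x)\big\rangle\,v .$$
Then $|\varepsilon|\le\epsilon$, $|D\varepsilon|\le10\Lambda_0$, and $\bar x$ remains an equilibrium.

Within distance $\eta$ of $\bar x$, the coordinate $z=\langle v,x-\bar x\rangle$ satisfies $\dot z=\Lambda_0z$. Since $\mathcal C$ is a union of balls, it contains points arbitrarily close to $\bar x$ with $z\ne0$. Their solutions leave the $\eta$-ball, contradicting (5).

For the second claim take the constant error $\epsilon v$. Then $\frac d{dt}\langle v,x\rangle\ge\epsilon-\Lambda_0|x-\hat x|$. An ultimate bound below $\epsilon/\Lambda_0$ would make $\langle v,x\rangle$ unbounded, a contradiction. $\square$

## IV. Examples

### 1) Hopfield (single-layer) neural network case

**Example 4.1.** Let the learned model be the double integrator, and let the unknown system be
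$$\dot x_1=x_2+\eta\tanh\big((x_1-x_2)/\eta\big),\qquad\dot x_2=u .$$
With $u=-x_1-x_2+d$, inequality (4) holds globally for $P=\begin{bmatrix}2&1\\1&2\end{bmatrix}$ and $\gamma=1$. The error has bounds $\epsilon=\sqrt2\,\eta$ and $L=2$.

For $d=0$, the equilibria solve $x_2=-x_1$ and $x_1=\eta\tanh(2x_1/\eta)$. There are three for every $\eta>0$, so the system is not contractive, however accurate the model is. Since $\mathcal R_0=\mathbb R^2$, Theorem 3.5 gives contraction at any prescribed rate below $1/2$ for small $\eta$, with a bias of size $O(\eta)$.

**Example 4.2.** Let $F(x)=(-x_1+x_2-\tanh x_2,\,-x_2)^\top$ and $g=(0,1)^\top$. Inequality (4) holds with $P=I$ and $\gamma=1$. Here $\hat A=-I$, so the linearization is not controllable. However,
$$[g,[g,[F,g]]](0)=(-2,0)^\top .$$
Thus $\mathcal R=\mathbb R^2$, and case 2 of Theorem 3.7 applies.

### 2) Multilayer neural network case

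**Example 4.3.** The vehicle model learned in [1, Sec. IV] has $A_{12}=0.9023$, and its input acts on the second coordinate. It has two tanh layers of five neurons, with all weights below $0.04$ in absolute value. Hence
$$|\hat A_{12}-A_{12}|\le25(0.04)^3<0.01 .$$
The pair $(\hat A,g)$ is therefore controllable, wherever the equilibrium lies. The same check applies to the pendulum model of [1]. This verifies the rank condition for both models. We do not claim that the errors reported in [1] lie below our threshold $\epsilon_0$.

## V. Conclusion

A time-varying output bias upgrades the guarantee of [1] from contraction of the learned model to contraction of the unknown system. For a smooth contractive model satisfying the accessibility rank condition, it suffices that the error be $C^1$, have a known Lipschitz bound, and be sufficiently small in value. If the linearization is controllable, both the bias and the ultimate bound are of order $\epsilon$.

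The constants in the proof are conservative, and the bias enlarges the constant in the ultimate bound. The best dependence of $\epsilon_0$ on $L$, and the exact exponent in case 2 of Theorem 3.7, remain open.
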